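\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Linear Convergence for Stochastic\\ Quasi-Newton Optimization on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Roychowdhury's linear convergence theorem for stochastic variance-reduced L-BFGS on Riemannian manifolds. It consists of one recursion for the objective gap, together with eigenvalue bounds read off from one identity. It needs no trace or determinant estimates, no recursion for distances and no curvature bounds. We obtain the original rate without its prefactor $L/S$ and without convexity of the summands. The proof also allows the inverse Hessian estimate to depend on the current minibatch, as it does in the algorithm, a dependence that the original argument overlooks. Small examples show that one exponent in the printed statement must be corrected, and that the existence of its eigenvalue bounds needs a condition on the correction pairs.
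\end{abstract}

\section{Introduction}

Many constrained problems in machine learning, such as averaging positive definite matrices, become unconstrained and geodesically convex on a suitable Riemannian manifold. When the objective is a large finite sum, variance-reduced stochastic gradients \cite{jz} give linear convergence with a constant stepsize. Zhang, Reddi and Sra \cite{zrs} brought this technique to manifolds. They follow the distance to the minimizer with a comparison inequality for geodesic triangles, so their rate involves the sectional curvature. A curvature constant also enters the later analysis of a loopless variant \cite{dmr}.

Quasi-Newton updates offer another source of speed. In Euclidean space they were combined with variance reduction in \cite{lmh,mnj,ggr}. These analyses follow the objective gap, and rest on a second moment bound from \cite{jz} whose proof uses the linear structure. On manifolds, Kasai, Sato and Mishra \cite{ksm} analyze a method that refreshes its correction pairs once per epoch, using further lemmas to handle retractions and vector transports. Roychowdhury \cite{roy} refreshes the pairs within the epoch. The main theorem of that paper, \cite[Proposition 1]{roy}, is a linear rate for strongly convex functions with no curvature constant.

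That theorem is our subject, and the only proof we know of is the original one. It bounds the trace and determinant of the Hessian estimates, and imports a second moment bound from \cite{zrs}. It then converts a decrease in function value into a recursion for distances, solves the recursion, and converts back. All of these detours can be avoided. We do not consider the separate discussion of nonconvex functions in \cite{roy}.

\medskip
\noindent{\bf Contributions:}

\textbf{1.} We prove the theorem directly in function values, in the Euclidean pattern of \cite{lmh,mnj,ggr}. The identity $\E\|D-\E D\|^2=\E\|D\|^2-\|\E D\|^2$ takes the place of the imported bound, and the prefactor $L/S$ disappears.

\textbf{2.} The algorithm uses one minibatch for both the gradient and the newest correction pair, which biases the search direction. The same identity controls this bias at no cost in the rate.

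\textbf{3.} We obtain both eigenvalue bounds from the quadratic form of the inverse update, without introducing the Hessian estimates at all. The constants are independent of the dimension, and are essentially those of Gower, Goldfarb and Richt\'arik \cite[Lemma 1]{ggr}.

\section{Preliminaries}

\subsection{Riemannian geometry}
Let $\mathcal M$ be a Riemannian manifold with metric $\ip{\cdot}{\cdot}$, distance $d$ and exponential map $\Exp$. We work in a set $U\subset\mathcal M$, not a single point, any two of whose points are joined by a unique minimizing geodesic, which lies in $U$. The geodesic from $x$ to $y$, parametrized by $[0,1]$, has initial velocity $\Exp_x^{-1}(y)$, of norm $d(x,y)$. Parallel transport along it is a linear isometry $P_x^y$ that takes $\Exp_x^{-1}(y)$ to $-\Exp_y^{-1}(x)$. As in the analysis of \cite{roy}, the iterates are assumed to stay in $U$ and to move along these geodesics.

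\subsection{Convexity and Lipschitz smoothness on manifolds}
A function $f$ is \emph{$S$-strongly convex}, with $S>0$, if for all $x,y\in U$
\begin{equation}\label{eq:convex}
f(y)\ge f(x)+\ip{\nabla f(x)}{\Exp_x^{-1}(y)}+\tfrac S2 d(x,y)^2 .
\end{equation}
It is \emph{$L$-smooth} if $\|\nabla f(x)-P_y^x\nabla f(y)\|\le L\,d(x,y)$. Integration along the geodesic then gives
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{\Exp_x^{-1}(y)}+\tfrac L2 d(x,y)^2 .
\end{equation}

Suppose $f$ has both properties, so that $S\le L$. Adding \eqref{eq:convex} for $(x,y)$ and for $(y,x)$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:mono}
\|\nabla f(x)-P_y^x\nabla f(y)\|\ge S\,d(x,y).
\end{equation}
Let $x^*\in U$ be a minimizer with $\nabla f(x^*)=0$, and put $\Delta(x)=f(x)-f(x^*)$. The two definitions, applied at $x^*$, give
\begin{equation}\label{eq:gap}
d(x,x^*)^2\le \frac2S\Delta(x),\qquad \|\nabla f(x)\|^2\le\frac{2L^2}{S}\Delta(x).
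\end{equation}
As in the proof of \cite[Proposition 1]{roy}, $\kappa>0$ denotes any constant with
\begin{equation}\label{eq:pl}
\|\nabla f(x)\|^2\ge2\kappa\Delta(x)\qquad(x\in U).
\end{equation}
The choice $\kappa=S$ is always valid: take $y=x^*$ in \eqref{eq:convex} and complete the square. By \eqref{eq:gap}, every valid choice has $\kappa\le L^2/S$.

\section{Stochastic Riemannian L-BFGS}

\subsection{The Algorithm}
The problem is to minimize $f=N^{-1}\sum_{j=1}^Nf_j$. Write $f_I$ for the average of the $f_j$ over a minibatch $I$. Algorithm~\ref{alg} is the method of \cite{roy}, with the sign convention of its convergence proof.

\begin{algorithm}[ht]
\caption{Riemannian stochastic variance-reduced L-BFGS \cite{roy}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x^0$, stepsizes $\eta_1,\eta_2>0$, epoch length $m$, memory $M$, period $R$.
\FOR{$t=0,1,\dots$}
\STATE Put $x_0=\tilde x=x^t$ and evaluate $\nabla f(\tilde x)$.
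\FOR{$i=0,\dots,m-1$}
\STATE Draw a uniform minibatch $I$, independently of the past.
\STATE $\nu_i=\nabla f_I(x_i)-P_{\tilde x}^{x_i}\big(\nabla f_I(\tilde x)-\nabla f(\tilde x)\big)$.
\STATE Once every $R$ steps, refresh the correction pairs using $I$.
\STATE $x_{i+1}=\Exp_{x_i}(-\eta_2H_i\nu_i)$.
\ENDFOR
\STATE $x^{t+1}=x_m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first $2R-1$ steps of the run are first-order steps of size $\eta_1$, which we write as $H_i=(\eta_1/\eta_2)\Id$. Afterwards, the at most $M$ stored pairs $(z,y)$ are transported to $x_i$, and $H_i$ is built from a self-adjoint initial operator by applying, once for each pair, the update
\begin{equation}\label{eq:bfgs}
H^+=V^*HV+\frac{zz^*}{\ip yz},\qquad V=\Id-\frac{yz^*}{\ip yz},\qquad z^*=\ip z\cdot .
\end{equation}
A new pair has $y=\nabla f_I(x_i)-P_u^{x_i}\nabla f_I(u)$, where $u$ is the iterate $R$ steps earlier. Its vector $z$ is the transport of the previous step (Option 1), or of $-\eta_1$ times the gradient estimate at $u$ (Option 2). In particular, $H_i$ and $\nu_i$ can depend on the same minibatch.

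\subsection{Analysis of convergence}
We keep the assumption on the objective separate from the one on the correction pairs.

\medskip
\textbf{Assumption 1.} Each $f_j$ is $L$-smooth, and $f$ is $S$-strongly convex with minimizer $x^*\in U$, $\nabla f(x^*)=0$.

\textbf{Assumption 2.} For some positive constants $\gamma_0,\Gamma_0,\lambda,\Lambda$, the initial operators have spectrum in $[\gamma_0,\Gamma_0]$, and every stored pair satisfies
\begin{equation}\label{eq:pairs}
0<\lambda\|z\|^2\le\ip yz,\qquad \|y\|^2\le\Lambda\ip yz .
\end{equation}

The inequalities \eqref{eq:pairs} are the starting point of the trace and determinant argument in \cite{roy}, and the Hessian bounds assumed there are used only to assert them. They do follow when $z\neq0$ is the displacement between the two points defining $y$ and the Hessian bounds hold for $f_I$ (\S\ref{app:rem}). Otherwise they can fail (\S\ref{ex:pairs}). They can always be enforced by discarding offending pairs, in the manner of the cautious update in \cite{ksm}.

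\subsubsection{Eigenvalue bounds}
\begin{lemma}\label{lem}
Under Assumption 2, at every step
\begin{equation}\label{eq:H}
\gamma\,\Id\preceq H_i\preceq\Gamma\,\Id,
\end{equation}
where
\[
\gamma=\min\Big\{\frac{\eta_1}{\eta_2},\ \frac1{\gamma_0^{-1}+M\Lambda}\Big\},\qquad
\Gamma=\max\Big\{\frac{\eta_1}{\eta_2},\ \big(1+\sqrt{\Lambda/\lambda}\big)^{2M}\big(\Gamma_0+\lambda^{-1}\big)\Big\}.
\]
\end{lemma}

The proof, in \S\ref{app:lem}, is a quantitative form of the textbook argument that \eqref{eq:bfgs} preserves positive definiteness \cite[\S6.1]{nw}.

\subsubsection{Convergence result for strongly convex functions}
The rate in \cite{roy} is expressed through constants $\gamma,\Gamma$ satisfying \eqref{eq:H}. We prove it for every such pair of constants, however obtained. Thus both options and all values of $R$ and $M$ are covered whenever that rate is defined.

\begin{proposition}\label{prop}
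Let Assumption 1 hold, and let $\Gamma\ge\gamma>0$ be any constants for which \eqref{eq:H} holds at every step, for instance those of Lemma~\ref{lem}. Put
\[
p=\frac LS+\frac{2\eta_2}S\big(2\eta_2L^3\Gamma^2-S\kappa\gamma\big),\qquad
q'=\frac{6\eta_2^2L^3\Gamma^2}S,\qquad
\beta=p^m+q'\sum_{j=0}^{m-1}p^j,
\]
so that $\beta=(1-p)^{-1}\big(q'+p^m(1-p-q')\big)$ if $p\ne1$. Then for all $T\ge0$,
\[
\E\big[f(x^T)-f(x^*)\big]\le\beta^T\,\E\big[f(x^0)-f(x^*)\big].
\]
\end{proposition}

If $\beta<1$, then $\beta^{T+1}\le LS^{-1}\beta^T$, and we recover the conclusion of \cite[Proposition 1]{roy}:
\[
\E\big[f(x^{T+1})-f(x^*)\big]\le LS^{-1}\beta^T\,\E\big[f(x^0)-f(x^*)\big].
\]
The formula for $\beta$ is printed there with $p^T$ in place of $p^m$. This is a misprint: the recursion in that proof yields $p^m$, and the version with $p^T$ is false (\S\ref{ex:exp}).

The proof is in \S\ref{app:prop}. We bound the variance by the distance to the snapshot, as in the nonconvex analyses of \cite{rhsps,zrs}. This uses transport along a single geodesic, so curvature does not enter. We also keep the squared mean in the variance identity and bound it by strong convexity, a refinement similar to those in \cite{kr} and \cite[Lemma 2]{ggr}. The variance then carries a factor $L-S$, which lets the term $L/S$ already present in $p$ absorb the bias. Bias from a shared minibatch is well known for adaptive methods \cite{wwb,nayak}, and so is the remedy of comparing the preconditioner with one that ignores the current sample \cite{wwb}. Here the constant operator $\frac\Gamma2\Id$ suffices.

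The condition $\beta<1$ inherited from \cite{roy} is restrictive, since it forces $L/S<10/9$. If $H_i$ is fixed before the current minibatch is drawn, the same proof gives linear convergence for every value of $L/S$. Both remarks are checked in \S\ref{app:rem}.

\section{Examples}
The following examples on $\mathcal M=\mathbb R$ explain the two places where our formulation departs from the printed one. In one dimension, \eqref{eq:bfgs} reduces to $H^+=z/y$.

\subsection{The exponent in the rate}\label{ex:exp}
Take $N=1$, $f(x)=x^2/2$, $x^0=1$, $m=R=1$ and $\eta_1=\eta_2=0.01$, with Option 1. Every $H_i$ equals $1$, so we may take $L=S=\kappa=\gamma=\Gamma=1$. Then $p=0.9804$ and $q'=0.0006$. With $p^T$ in place of $p^m$, the factor $\beta$ would tend to $q'/(1-p)=3/98$ as $T\to\infty$. But each epoch multiplies the objective gap by exactly $0.9801$, so that version fails for large $T$.

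\subsection{The correction pairs}\label{ex:pairs}
Convex summands and Hessian bounds on $f$ do not by themselves imply \eqref{eq:H}. If $f_1=0$ and $f_2=x^2$, the minibatch $\{1\}$ gives $y=0$, and the update is undefined. If $N=1$, $f=x^2/2$, $x^0=1$, $R=2$ and $\eta_1=3$, the first pair under Option 2 has $y=-z\ne0$, so $H_i=-1$. In these cases $\gamma$ and $\Gamma$ do not exist, and the rate of \cite{roy} is not defined.

\section{Conclusion}
The curvature-free linear rate for stochastic Riemannian L-BFGS follows from the smoothness inequality and the variance identity. Staying with function values shortens the proof and removes a factor $L/S$. The quasi-Newton operators enter only through their eigenvalue bounds, so the result holds for any self-adjoint preconditioners satisfying \eqref{eq:H}, even ones chosen after the minibatch is seen.

\begin{thebibliography}{99}

\bibitem{jz} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.

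\bibitem{zrs} H.~Zhang, S.~J. Reddi, and S.~Sra. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. In \emph{NIPS}, 2016. arXiv:1605.07147.

\bibitem{dmr} Y.~Demidovich, G.~Malinovsky, and P.~Richt\'arik. Streamlining in the Riemannian realm: Efficient Riemannian optimization with loopless variance reduction, 2024. arXiv:2403.06677.

\bibitem{lmh} A.~Lucchi, B.~McWilliams, and T.~Hofmann. A variance reduced stochastic Newton method, 2015. arXiv:1503.08316.

\bibitem{mnj} P.~Moritz, R.~Nishihara, and M.~I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. In \emph{AISTATS}, 2016. arXiv:1508.02087.

\bibitem{ggr} R.~M. Gower, D.~Goldfarb, and P.~Richt\'arik. Stochastic block BFGS: Squeezing more curvature out of data. In \emph{ICML}, 2016. arXiv:1603.09649.

\bibitem{ksm} H.~Kasai, H.~Sato, and B.~Mishra. Riemannian stochastic quasi-Newton algorithm with variance reduction and its convergence analysis. In \emph{AISTATS}, 2018. arXiv:1703.04890.

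\bibitem{roy} A.~Roychowdhury. Accelerated stochastic quasi-Newton optimization on Riemannian manifolds, 2017. arXiv:1704.01700.

\bibitem{nw} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{rhsps} S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos, and A.~Smola. Stochastic variance reduction for nonconvex optimization. In \emph{ICML}, 2016. arXiv:1603.06160.

\bibitem{kr} J.~Kone\v{c}n\'y and P.~Richt\'arik. Semi-stochastic gradient descent methods, 2013. arXiv:1312.1666.

\bibitem{wwb} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In \emph{ICML}, 2019.

\bibitem{nayak} N.~Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers, 2026. arXiv:2605.20756.

\end{thebibliography}

\section{Appendices}

\subsection{Analysis of convergence}

\subsubsection{Eigenvalue bounds}\label{app:lem}
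\begin{proof}[Proof of Lemma~\ref{lem}]
The claim is clear for the first-order steps. Transport preserves \eqref{eq:pairs}, and scaling $z$ and $y$ by a common factor changes neither \eqref{eq:bfgs} nor \eqref{eq:pairs}. So assume $\ip yz=1$, $\|z\|^2\le1/\lambda$ and $\|y\|^2\le\Lambda$. For a tangent vector $v$, put $s=\ip zv$ and $w=v-sy$. Then \eqref{eq:bfgs} says
\[
\ip v{H^+v}=\ip w{Hw}+s^2 .
\]
Suppose $\alpha\,\Id\preceq H\preceq A\,\Id$ with $\alpha>0$, and let $c=(1+\sqrt{\Lambda/\lambda})^2$. Cauchy--Schwarz gives $\|w\|^2\le c\|v\|^2$, $s^2\le\|v\|^2/\lambda$, and
$\|v\|^2\le(\|w\|+\sqrt\Lambda\,|s|)^2\le(\alpha^{-1}+\Lambda)(\alpha\|w\|^2+s^2)$. Hence
\[
(\alpha^{-1}+\Lambda)^{-1}\Id\preceq H^+\preceq(cA+\lambda^{-1})\Id .
\]
Since \eqref{eq:pairs} forces $\lambda\le\Lambda$, we have $c\ge4$. So each update adds $\Lambda$ to $\alpha^{-1}$ and multiplies $A+\lambda^{-1}$ by at most $c$. There are at most $M$ updates.
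\end{proof}

\subsubsection{Convergence in the strongly convex case}\label{app:prop}
\begin{proof}[Proof of Proposition~\ref{prop}]
Write $\eta=\eta_2$, $h=\eta\Gamma L$ and $a=h^2L/S$, so that $p=L/S-2\eta\kappa\gamma+4a$ and $q'=6a$. Since $\kappa\le L^2/S$, we have $p\ge(L/S)(1-2h+4h^2)>0$.

Fix step $i$ of an epoch with snapshot $\tilde x$, and let $\E_i$ be the expectation over its minibatch, given the past. Put
\[
g=\nabla f(x_i),\quad e=\nu_i-g,\quad \sigma^2=\E_i\|e\|^2,\quad \Delta_i=\Delta(x_i),\quad W=\Delta_i+\Delta_0 .
\]

\emph{Variance.} We have $e=D-\E_iD$ for $D=\nabla f_I(x_i)-P_{\tilde x}^{x_i}\nabla f_I(\tilde x)$. Smoothness bounds $\|D\|$ from above, and \eqref{eq:mono} bounds $\|\E_iD\|$ from below. With the triangle inequality through $x^*$ and \eqref{eq:gap}, this gives
\begin{equation}\label{eq:var}
\sigma^2=\E_i\|D\|^2-\|\E_iD\|^2\le(L^2-S^2)\,d(x_i,\tilde x)^2\le\frac{4(L^2-S^2)}S\,W .
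\end{equation}

\emph{Descent.} Since $\E_ie=0$ and $\|H_i-\frac\Gamma2\Id\|\le\frac\Gamma2$,
\[
\E_i\ip g{H_i\nu_i}=\E_i\ip g{H_ig}+\E_i\ip g{(H_i-\tfrac\Gamma2\Id)e}\ge\gamma\|g\|^2-\tfrac\Gamma2\|g\|\sigma .
\]
Insert this in \eqref{eq:smooth}. Then use \eqref{eq:gap}, \eqref{eq:pl} and \eqref{eq:var}, bounding $L^2-S^2$ by $2L(L-S)$ in the third term and by $L^2$ in the fourth:
\begin{align}
\E_i\Delta_{i+1}
&\le\Delta_i-\eta\gamma\|g\|^2+\tfrac12\eta\Gamma\|g\|\sigma+\tfrac12L\eta^2\Gamma^2\big(\|g\|^2+\sigma^2\big)\notag\\
&\le\Delta_i-2\eta\kappa\gamma\Delta_i+2\sqrt{(L/S-1)\Delta_i\cdot aW}+a(\Delta_i+2W)\label{eq:step}\\
&\le(L/S-2\eta\kappa\gamma+a)\Delta_i+3aW\notag\\
&=p\,\Delta_i+3a\,\Delta_0 .\notag
\end{align}
The last inequality is the arithmetic--geometric mean inequality.

\emph{Iteration.} Since $p>0$ and $3a\le q'$, taking expectations and applying this bound for $i=0,\dots,m-1$ gives $\E\Delta(x^{t+1})\le\beta\,\E\Delta(x^t)$. Induction on $t$ finishes the proof.
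\end{proof}

\subsection{Remarks on the assumptions}\label{app:rem}
The proofs above do not depend on this subsection.

\paragraph{Hessian bounds.} Let $\xi:[0,1]\to U$ be the geodesic from $u$ to $x_i\neq u$. Suppose that $z=\dot\xi(1)$, as under Option 1 with $R=1$, and that $\lambda\Id\preceq\nabla^2f_I\preceq\Lambda\Id$ along $\xi$. Let $P_\tau$ be transport from $\xi(\tau)$ to $x_i$. Integrating the derivative of $P_\tau\nabla f_I(\xi(\tau))$ gives
\[
y=Gz,\qquad G=\int_0^1P_\tau\nabla^2f_I(\xi(\tau))P_\tau^{-1}\,d\tau,\qquad\lambda\Id\preceq G\preceq\Lambda\Id .
\]
As $G^2\preceq\Lambda G$, both inequalities in \eqref{eq:pairs} follow. The customary initial operator $\ip yz\|y\|^{-2}\Id$ then has spectrum in $[1/\Lambda,1/\lambda]$.

\paragraph{The condition $\beta<1$.} Since $1-\beta=(1-p-q')\sum_{j<m}p^j$, this condition is equivalent to $p+q'<1$. It forces $L/S<10/9$, because $p+q'\ge(L/S)(1-2h+10h^2)\ge0.9\,L/S$.

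\paragraph{Operators fixed before sampling.} If $H_i$ does not depend on the current minibatch, then $\E_i\ip g{H_ie}=0$ and the square root in \eqref{eq:step} is absent. Take $\kappa=S$ and $\eta=\gamma S^2/(5L^3\Gamma^2)$, keeping $\eta_1/\eta_2$ fixed. Then $\eta\kappa\gamma=5a$ and $a\le1/25$, and \eqref{eq:step} becomes $\E_i\Delta_{i+1}\le(1-7a)\Delta_i+2a\Delta_0$. Each epoch therefore multiplies the expected gap by at most $\frac27+\frac57(1-7a)^m<1$, whatever the value of $L/S$.

\end{document}
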